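\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathpazo,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathbb L}
\newcommand{\F}{\mathcal F}
\newcommand{\law}{\mathcal L}
\newcommand{\OO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}

\begin{document}

\title[Reflected mean-field FBSDE and optimal control]{Reflected mean-field FBSDE and optimal control with Lipschitz coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a maximum principle, under partial information, for mean-field forward-backward stochastic differential equations whose backward components may be reflected at constant barriers. The coefficients are only Lipschitz in the state, the control and their joint law (in the $2$-Wasserstein sense, and in the $1$-Wasserstein sense for $Z$). The diffusion coefficient may be degenerate and controlled through a convex set, but does not depend on $Z$. The system must be well posed, which is automatic if it is partially coupled. The adjoint processes live on an enlarged space, and the reflection acts on them through a random killing measure. For a class of concave risk minimization problems, we obtain necessary and sufficient conditions in the Brownian filtration.
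\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\noindent A typical member of a large controlled population is described by a mean-field stochastic differential equation
\[
dX(t)=b(t,X(t),\law(X(t)),u(t))dt+\sigma(t,X(t),\law(X(t)),u(t))dB(t),
\]
where $\law$ denotes the law. If the outcome is evaluated by a recursive utility or a dynamic risk measure, a backward equation is added. The result is a mean-field forward-backward system (MF-FBSDE).

Maximum principles for the forward equation go back to Andersson and Djehiche \cite{AD} and to Buckdahn, Djehiche and Li \cite{BDL}. General dependence on the law is treated by Carmona and Delarue \cite{CD}. Agram and Choutri \cite{AC} gave sufficient and necessary conditions under partial information for a scalar, partially coupled MF-FBSDE with differentiable coefficients and a convex control set. Fully coupled systems are studied by Chen, Nie and Wang \cite{CNW} and by S{\o}jmark and Zhang \cite{SZ}, and the linear-convex optimality system is solved by Huang \cite{Hua}. With two derivatives, Hao and Meng \cite{HM} allow a nonconvex control set, following Hu \cite{Hu}.

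All these results rest on an expansion of the state around the optimum. Two common features of risk measures obstruct it. The first is a kink, as in the driver $-|z|$ or the payoff $x\wedge c$. The deterministic theory of such problems is due to Clarke \cite{Cl}. For forward diffusions, Lipschitz coefficients are treated by Mezerdi \cite{Me} and by Bahlali, Djehiche and Mezerdi \cite{BDM}, and measurable drifts with additive noise by Menoukeu-Pamen and Tangpi \cite{MT}. Urrea and Treum\'un \cite{UT} use a Clarke subdifferential for control problems on the Wasserstein space. The second feature is reflection of the backward component. For it, Huang, Wang and Wu \cite{HWW} gave a sufficient condition without mean-field terms. We know of no published necessary condition for reflected MF-FBSDE, even with smooth coefficients.

Our purpose is to extend the maximum principle of \cite{AC} to systems with both features. We maximize
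\[
J(u,v)=E\Big[h(X(T),\law(X(T)))+\int_0^Tf(t,\Theta(t),M(t),v(t))dt\Big]+\phi(Y(0)),
\]
where $\Theta=(X,Y,Z,u)$, $M(t)=\law(\Theta(t))$ and
\begin{equation}\label{sys}
\left\{\begin{aligned}
dX(t)&=b(t,\Theta(t),M(t),v(t))dt+\sigma(t,\Theta(t),M(t))dB(t),\\
dY(t)&=-g(t,\Theta(t),M(t),v(t))dt+k(t)dt+Z(t)dB(t),\\
X(0)&=x_0,\qquad Y(T)=\psi(X(T),\law(X(T))).
\end{aligned}\right.
\end{equation}
The process $k$ keeps $Y$ in a box, which may be the whole space. All dimensions are arbitrary. The control $u$ takes values in a closed convex set, $v$ takes values in any separable metric space, and both are adapted to a given subfiltration.

The main result, Theorem \ref{nec}, gives an adjoint inclusion, a variational inequality in $u$ and a global maximum condition in $v$. It assumes Lipschitz coefficients, with the $1$-Wasserstein distance for the law of $Z$. It also assumes that $\sigma$ is free of $Z$ and that the system is well posed; the latter is automatic under the partial coupling of \cite{AC}. It needs no derivative, no ellipticity and no comparison principle. The adjoint processes are defined on an enlarged space, and the adjoint of $Y$ is killed by a random measure carried by the contact set. For smooth data without barriers we recover the usual adjoint equations. The condition in $u$ is of first order, so we do not recover the second-order conditions of \cite{Hu,HM}.

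Several tools are borrowed. The penalization of a barrier with a localized cost comes from Barbu \cite{Ba}. Ekeland's principle was combined with stable convergence in \cite{Me}. The white noise representation of relaxed limits is due to El Karoui and M\'el\'eard \cite{EM}. Our killing measures are analogous to the relaxed Dirichlet problems of Dal Maso and Mosco \cite{DM} and to the randomized stopping times of Baxter and Chacon \cite{BC}.

Section 2 contains the generalized gradient and two compactness lemmas. Section 3 gives the sufficient and the necessary conditions. Section 4 applies them to risk minimization.

\section{Generalities}

\noindent Let $B$ be the canonical Brownian motion on $\Omega=C([0,T];\R^d)$, with Wiener measure $P$ and augmented filtration $\mathbb F=(\F_t)$. We use Borel versions of all random variables and processes on $\Omega$. The letter $C$ denotes a constant which may vary, and $\Rightarrow$ denotes convergence in law. We use the following spaces.
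\begin{itemize}
\item $\mathcal P_r$ is the space of laws with finite $r$-th moment, with the Wasserstein distance $W_r$.
\item $\mathcal S^2$ consists of the continuous adapted processes with $E\sup_t|X(t)|^2<\infty$.
\item $\LL^2$ consists of the progressive processes with $E\int_0^T|Z(t)|^2dt<\infty$.
\end{itemize}
We write $\|\cdot\|_2$ for the norm of $L^2(\Omega)$, $\|\cdot\|_*$ for that of $\mathcal S^2\times\mathcal S^2\times\LL^2$, and $\|\cdot\|$ for that of $\LL^2$ and of products of $\LL^2$ and $L^2(\Omega)$.

A countable family of bounded continuous functions on a Polish space is called \emph{rich} if it is dense in $L^2(\nu)$ for every probability $\nu$. A countable unital $\mathbb Q$-algebra generating the Borel sets is rich. We also use the following standard property of stable convergence \cite{JM,Bal}.
\begin{itemize}
\item[(S)] Let $\nu_n\to\nu$ weakly on a product of two Polish spaces, all these finite measures having the same first marginal. If $F$ is Borel, upper semicontinuous in the second variable and uniformly integrable for $(\nu_n)$, then $\limsup\int Fd\nu_n\le\int Fd\nu$.
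\end{itemize}

\begin{definition}
Let $K(\theta,m)$ be a random function on $\R^{d_0}\times\mathcal P_2(\R^{d_0})$ such that, for some $\varkappa\in L^2$,
\[
\frac{|K(\theta,m)-K(\theta',m')|}{|\theta-\theta'|+W_2(m,m')}\le\varkappa+C\big(|\theta|+|\theta'|+W_2(m,\delta_0)+W_2(m',\delta_0)\big).
\]
For $\gamma\in\mathcal P_2(\R^{2d_0})$ let $\gamma_\eps$ be its image under $(x,x')\mapsto x+\eps x'$, and put
\[
K^\circ(\theta,\vt,\gamma)=\limsup_{(\theta',\vt',\gamma')\to(\theta,\vt,\gamma),\ \eps\downarrow0}\frac{K(\theta'+\eps\vt',\gamma'_\eps)-K(\theta',\gamma'_0)}{\eps}.
\]
For random vectors $\xi,\vt,\zeta\in L^2$ we put $K[\xi]=K(\xi,\law(\xi))$ and $K^\circ[\xi;\vt]=K^\circ(\xi,\vt,\law(\xi,\vt))$. We write $\zeta\in\partial K[\xi]$ if
\begin{equation}\label{grad}
E[\zeta\cdot\vt]\le E\,K^\circ[\xi;\vt]\qquad\text{for all }\vt\in L^2.
\end{equation}
We call $K$ concave if $(\theta,\xi)\mapsto K(\theta,\law(\xi))$ is concave on $\R^{d_0}\times L^2(0,1)$.
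\end{definition}

The function $K^\circ$ is upper semicontinuous by construction. It is jointly measurable, since the suprema in the upper limit can be taken over countable dense sets.

\begin{example}\label{ex}
(1) If $K$ does not depend on $m$, then \eqref{grad} says that $\zeta$ belongs a.s.\ to Clarke's generalized gradient of $K$ at $\xi$. To see this, test with constant vectors multiplied by indicators.

(2) If $(\theta,\xi)\mapsto K(\theta,\law(\xi))$ is $C^1$, then $K^\circ[\xi;\cdot]$ is linear by the mean value theorem, and \eqref{grad} reads
\[
\zeta=\partial_\theta K(\xi,\law(\xi))+\tilde E\big[\partial_m\tilde K(\tilde\xi,\law(\xi))(\xi)\big].
\]
Here $\partial_m$ is the Lions derivative and the tilde marks an independent copy.
\end{example}

\begin{lemma}\label{prop}
(a) The map $\vt\mapsto EK^\circ[\xi;\vt]$ is sublinear and Lipschitz on $L^2$. If $K,\xi,\zeta$ are measurable for a $\sigma$-field $\mathcal A$, it suffices to check \eqref{grad} for $\mathcal A$-measurable $\vt$.

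(b) If $K$ is concave and $\zeta\in\partial K[\xi]$, then $E(K[\xi']-K[\xi])\le E[\zeta\cdot(\xi'-\xi)]$ for all $\xi'\in L^2$.
\end{lemma}

\begin{proof}
(a) The map is positively homogeneous and bounded by a multiple of $\|\vt\|_2$, so the first claim follows from subadditivity. Let $\theta^n\to\xi(\omega)$, $\eps_n\downarrow0$ and $\gamma^n\to\law(\xi,\vt_1+\vt_2)$. By gluing optimal couplings, realize on an auxiliary space a copy of $(\xi,\vt_1,\vt_2)$ and pairs $(\xi^n,\vt^n)$ of law $\gamma^n$ which converge in $L^2$ to $(\xi,\vt_1+\vt_2)$. Split the difference quotient at $(\theta^n+\eps_n\vt_1(\omega),\law(\xi^n+\eps_n\vt_1))$. The two parts have upper limits at most $K^\circ[\xi;\vt_1]$ and $K^\circ[\xi;\vt_2]$.

Now take copies of $\vt$ which are conditionally i.i.d.\ given $\mathcal A$. Their averages converge in $L^2$ to $E[\vt|\mathcal A]$. Hence $EK^\circ[\xi;E[\vt|\mathcal A]]\le EK^\circ[\xi;\vt]$, which gives the second claim.

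(b) The function $c(s)=K(\theta'+s\vt',\gamma'_s)$ is concave, so $(c(\eps)-c(0))/\eps\le c(0)-c(-1)$. Thus $K^\circ[\xi;\xi-\xi']\le K[\xi]-K[\xi']$.
\end{proof}

\begin{definition}
Let $\mathbb A=[0,1]^2$. A \emph{refinement} is a probability space with a filtration $(\bar\F_t)$ satisfying the usual conditions and a white noise $W$ on $[0,T]\times\mathbb A$. By this we mean a linear family of continuous $\R^d$-valued martingales $W_t(c)$, $c\in L^2(\mathbb A)$, which start at zero and have brackets $t\langle c,c'\rangle I_d$. We identify $B$ with $W(1)$, so that everything defined on $\Omega$ is also defined on the refinement. We denote by $\bar\LL^2$ the square integrable progressive processes $e(t,a)$, $a\in\mathbb A$, and we put
\[
\bar e(t)=\int_{\mathbb A}e(t,a)da,\qquad e(t)dW(t)=\int_{\mathbb A}e(t,a)W(dt,da).
\]
\end{definition}

Testing against stochastic integrals with respect to $B$ gives the projection rules
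\begin{equation}\label{proj}
\begin{gathered}
E[\xi|\F_T]=E[\xi|\F_t],\qquad E[Q^\perp(t)|\F_t]=EQ^\perp(0),\\
E\Big[\int_0^te\,dW\Big|\F_t\Big]=\int_0^tE[\bar e(s)|\F_s]dB(s).
\end{gathered}
\end{equation}
Here $\xi\in L^2(\bar\F_t)$, and $Q^\perp$ is any square integrable martingale orthogonal to $W$.

\begin{lemma}\label{comp}
Let $(e^n)$ be bounded in $\LL^2$, with values in a Euclidean space $\mathsf E$. For countably many $j$, let $(\xi^n_j)_n$ be a tight sequence of $\F_{t_j}$-measurable random elements of a Polish space. Along a subsequence, there are a refinement, $e\in\bar\LL^2$, $\bar\F_{t_j}$-measurable $\xi_j$ and a square integrable martingale $Q^\perp$ orthogonal to $W$ with the following properties.
\begin{itemize}
\item[(a)] We have
\begin{multline*}
\Big(B,(\xi^n_j)_j,\int_0^\cdot e^ndt,\int_0^Te^n\otimes dB\Big)\\
\Rightarrow\Big(B,(\xi_j)_j,\int_0^\cdot\bar e\,dt,\int_0^Te\otimes dW+Q^\perp(T)\Big).
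\end{multline*}
In particular $E\int_0^Te^n\cdot\vt\,dt\to E\int_0^T\bar e\cdot\vt\,dt$ for all $\vt\in\LL^2$.
\item[(b)] Suppose that a component $e^n_i$ satisfies
\begin{equation}\label{nc}
\int_0^T|e_i^n|^2\mathbf 1_{\{|e^n_i|>R\}}dt\to0\quad\text{in probability as $R\to\infty$, uniformly in $n$.}
\end{equation}
Then $\int_0^\cdot e_i^ndB\Rightarrow\int_0^\cdot e_idW$ for the uniform topology, jointly with (a).
\item[(c)] Suppose that $\xi^n_j$ has values in $L^1(0,T)$, is bounded in $L^2(dt\otimes P)$, and $e^n_i(t)=E[\xi^n_j(t)|\F_t]$. Then $e_i(t,a)=E[\xi_j(t)|\bar\F_t]$ a.e.
\item[(d)] For a.e.\ $(t,a)$, the law $\law(B,e(t,a))$ is a $W_1$-cluster point of the sequence $\law(B,e^n(t))$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The limit.} Put $\mathcal R=\mathcal P_1(\Omega\times\mathsf E)$, $\rho^n_t=\law(B,e^n(t))$ and $s^n_t=(\rho^n_t,e^n(t))$. Fix a rich family $\varphi_0=1,\varphi_1,\dots$ on $\mathcal R\times\mathsf E$ which contains the coordinates of $\mathsf E$ truncated at all integer levels. Set
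\[
\Gamma^n=dt\,\delta_{s^n_t},\qquad I^n_l=\int_0^\cdot\varphi_l(s^n_t)dB(t),\qquad Q^n=\int_0^Te^n\otimes dB.
\]
The laws with first marginal $P$ and second moment in $\mathsf E$ at most $R$ form a compact subset of $\mathcal R$. By Markov's inequality the mean measures of $\Gamma^n$ are tight, and hence so is $(\Gamma^n)$. Along a subsequence,
\[
(\Gamma^n,(I^n_l),(\xi^n_j),Q^n)\Rightarrow(\Gamma,(I_l),(\xi_j),Q).
\]
Let $B=I_0$. Let $(\bar\F_t)$ be the usual augmentation of the filtration generated by $\Gamma$ and the $I_l$ up to time $t$, by the $\xi_j$ with $t_j\le t$, and by $Q$ at time $T$. Differentiating from the left, write $\Gamma=dt\,\Gamma_t$ with $\Gamma_t$ predictable. By Fatou's lemma, $Q\in L^2$ and $E\int|e|^2d\Gamma<\infty$.

Truncation at level $R$ changes $e^n$ by $O(1/R)$ in $L^1(dt\otimes P)$. So the integrals of $\varphi_le$ against $\Gamma^n$ over $[0,t]$ also converge in law, as continuous processes and jointly with the rest.

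Let $r<t$, and let $\Phi^n$ be a fixed bounded continuous function of the $n$-th variables up to time $r$. The following quantities are uniformly integrable and orthogonal to $\Phi^n$, where $\Delta I^n_l=I^n_l(t)-I^n_l(r)$:
\begin{gather*}
\Delta I^n_l,\qquad \Delta I^n_l\otimes\Delta I^n_{l'}-I_d\int_r^t(\varphi_l\varphi_{l'})(s^n)d\tau,\\
Q_i^n\otimes\Delta I^n_l-I_d\int_r^te^n_i\varphi_l(s^n)d\tau .
\end{gather*}
In the limit, the $I_l$ are martingales, and with $Q(t)=E[Q|\bar\F_t]$,
\begin{equation}\label{br}
d\langle I_l,I_{l'}\rangle=\Gamma_t(\varphi_l\varphi_{l'})I_d\,dt,\qquad d\langle Q_i,I_l\rangle=\Gamma_t(e_i\varphi_l)I_d\,dt.
\end{equation}
Under the hypothesis of (c), the same argument applies to $\int_r^t\varphi_l(s^n)(e^n_i-\xi^n_j)d\tau$. It gives $\Gamma_t(\varphi_le_i)=\Gamma_t(\varphi_l)E[\xi_j(t)|\bar\F_t]$ a.e., for all $l$. Hence the coordinate $e_i$ equals $E[\xi_j(t)|\bar\F_t]$, $\Gamma_t$-a.e.

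\emph{The process $e$.} The marginal of $\Gamma^n$ on $[0,T]\times\mathcal R$ is deterministic. So is that of $\Gamma$, and we can write $\Gamma_t=\Xi_t(d\rho)\Gamma_t(\rho;de)$ with $\Xi$ deterministic and a predictable kernel. Apply (S) to $-\big(1\wedge\inf_{n\ge N}W_1(\rho,\rho^n_t)\big)$ for each $N$. This shows that, for a.e.\ $t$, $\Xi_t$ is carried by the cluster points of $(\rho^n_t)$. For bounded continuous $c$ and $\chi$, the identity
\[
E\int c(t,\rho)\{\chi(B,e)-\rho(\chi)\}\,d\Gamma^n=0
\]
passes to the limit. Thus $E\int\chi(B,e)\Gamma_t(\rho;de)=\rho(\chi)$ for $dt\,\Xi_t$-a.e.\ $(t,\rho)$.

A probability kernel into a Polish space is a measurable image of Lebesgue measure \cite[Lemma 3.22]{Ka}. Let $\rho(t,\cdot)$ and $\mathbf e(t,\rho,\cdot)$ represent $\Xi_t$ and $\Gamma_t(\rho;\cdot)$ in this way. Enlarge the space by a uniform variable $\upsilon$ known at time $0$ and by a white noise $W'$, independent of each other and of the rest. Put
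\[
e(t,a)=\mathbf e\big(t,\rho(t,a_1),a_2+\upsilon\bmod1\big),\qquad s(t,a)=(\rho(t,a_1),e(t,a)).
\]
Then $s(t,\cdot)$ has law $\Gamma_t$ under $da$, which gives (c). Moreover $\law(B,e(t,a))=\rho(t,a_1)$ for a.e.\ $(t,a)$, which gives (d).

\emph{The noise.} Apply the Gram--Schmidt procedure to the functions $\varphi_l(s(t,\cdot))$ in $L^2(\mathbb A)$. It produces predictable orthogonal functions $o_l(t)=\sum_{l'\le l}c_{ll'}(t)\varphi_{l'}(s(t,\cdot))$ of norm $0$ or $1$, with $o_0=1$. Let $\Pi_t$ be the projection on their closed span. By \eqref{br}, the vector integrals $\beta_l=\int\sum_{l'}c_{ll'}dI_{l'}$ are orthogonal martingales with $d\langle\beta_l\rangle=\langle o_l,o_l\rangle I_d\,dt$. Therefore
\[
W_t(c)=\sum_l\int_0^t\langle c,o_l\rangle d\beta_l+\int_0^t(c-\Pi_rc)\,dW'(r)
\]
is a white noise with $W(1)=B$.

By richness, $e_i(t,\cdot)$ lies in the range of $\Pi_t$. So \eqref{br} gives
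\[
d\langle Q_i,W(c)\rangle=\langle e_i,c\rangle I_d\,dt,\qquad d\langle I_l,W(c)\rangle=\langle\varphi_l(s),c\rangle I_d\,dt.
\]
The first relation says that $Q^\perp=Q(\cdot)-\int e\otimes dW$ is orthogonal to $W$. This proves (a); its last claim follows by approximating $\vt$ with step processes which are bounded continuous functions of $B$. The second relation shows that $I_l-\int\varphi_l(s)dW$ has zero bracket. Hence (b) holds for each truncation of $e_i^n$. By \eqref{nc}, the truncation error in the It\^o integral tends to zero in probability, uniformly in $t$ and $n$. This proves (b).
\end{proof}

\begin{definition}
Let $A$ be a Borel measure on $[0,T]$ with values in $[0,\infty]$, and let $\Lambda$ be a continuous function. The \emph{function $\Lambda$ killed by $A$} is
\[
(A\star\Lambda)(t)=e^{-A[0,t]}\Lambda(0)+\int_0^te^{-A[s,t]}d\Lambda(s).
\]
\end{definition}

The integrand is monotone, so this is a Riemann--Stieltjes integral. Integration by parts gives
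\begin{equation}\label{two}
\sup_t|(A\star\Lambda)(t)|\le2\sup_t|\Lambda(t)|.
\end{equation}
If $A$ has a bounded density, $\lambda=A\star\Lambda$ is the solution of $d\lambda=d\Lambda-\lambda\,dA$ with $\lambda(0)=\Lambda(0)$. In general, $\lambda$ has the same increments as $\Lambda$ on intervals not charged by $A$, and $\lambda(t)=0$ if $A\{t\}=\infty$.

Let $\mathcal I$ be the family of closed subintervals of $[0,T]$ with endpoints in $\mathbb Q\cup\{T\}$. Interiors $I^\circ$ are taken relative to $[0,T]$.

\begin{lemma}\label{kill}
Let $A^n$ be finite atomless measures such that $A^n(I)$ converges in $[0,\infty]$ for each $I\in\mathcal I$. Then there is a measure $A$ with
\begin{equation}\label{Alim}
A[s,t]=\inf\big\{\lim_nA^n(I):\ I\in\mathcal I,\ [s,t]\subset I^\circ\big\},\qquad s\le t.
\end{equation}
If $\Lambda^n\to\Lambda$ uniformly, then $A^n\star\Lambda^n\to A\star\Lambda$ in $L^1(0,T)$ and at $t=T$.
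\end{lemma}

\begin{proof}
Let $D$ be the open set of points which have a neighbourhood of bounded $A^n$-mass. Approximation by step functions shows that $A^n$ converges vaguely on $D$. Let $A$ be this limit on $D$, and let $A\{t\}=\infty$ for $t\notin D$. For every closed interval $I$,
\[
A(I^\circ)\le\liminf A^n(I)\le\limsup A^n(I)\le A(I),
\]
which implies \eqref{Alim}.

Let $D_0$ be the countable set formed by the atoms of $A$ in $D$ and the endpoints of the components of $D$, with $0$ and $T$ removed. If $s<t$ are outside $D_0$, then $A([s,t]^\circ)=A[s,t]$, so $A^n[s,t]\to A[s,t]$. By dominated convergence, $(A^n\star\Lambda)(t)\to(A\star\Lambda)(t)$ for all $t>0$ outside $D_0$ when $\Lambda$ is $C^1$. The general case follows from linearity and \eqref{two}.
\end{proof}

\section{Optimal control problem}

\noindent Let $\mathbb G=(\mathcal G_t)$ be a subfiltration of $\mathbb F$ satisfying the usual conditions. Let $U$ be a nonempty closed convex subset of a Euclidean space, and let $V$ be a separable metric space. An admissible control is a $\mathbb G$-progressive pair $(u,v)$ with values in $U\times V$ and with $u\in\LL^2$. Fix $-\infty\le l_i<r_i\le\infty$ and put
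\[
\OO=\{y:\ l_i\le y_i\le r_i\text{ for all }i\}.
\]
A solution of \eqref{sys} is a quadruple $(X,Y,Z,k)\in\mathcal S^2\times\mathcal S^2\times\LL^2\times\LL^2$ such that $Y(t)\in\OO$ and, a.e., $k(t)$ lies in the outward normal cone of $\OO$ at $Y(t)$.

The functions $b,\sigma,g,f$ are progressive, defined for all $\theta=(x,y,z,u)$, and continuous in $v$. The functions $h,\psi$ are $\F_T$-measurable, $\psi$ takes values in $\OO$, and $\phi$ is deterministic. For a random vector $\Theta=(X,Y,Z,u)$ put $|\Theta|_{2,1}=\|(X,Y,u)\|_2+E|Z|$. We assume the following.

\begin{itemize}
\item[(A1)] For $\Phi=b,\sigma,g,\psi$, uniformly in $(\omega,t,v)$,
\[
|\Phi(\theta,\law(\Theta))-\Phi(\theta',\law(\Theta'))|\le C\big(|\theta-\theta'|+|\Theta-\Theta'|_{2,1}\big),
\]
and $\sup_v|\Phi(0,\delta_0)|$ is square integrable. The function $\sigma$ depends neither on $z$ nor on the $Z$-component of the law.
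\item[(A2)] For $\Phi=f,h$, the same inequality holds with $C$ multiplied by
\[
1+|\theta|+|\theta'|+\|\Theta\|_2+\|\Theta'\|_2,
\]
and $\sup_v|\Phi(0,\delta_0)|$ is integrable. The function $\phi$ is locally Lipschitz.
\item[(A3)] For each admissible control, \eqref{sys} has a solution $(X,Y,Z,k)$. If $(X',Y',Z',k')$ solves \eqref{sys} with the same control and with an error $R\in(\LL^2)^3\times L^2(\Omega)$ added to $(b,\sigma,g,\psi)$, then
\[
\|(X',Y',Z')-(X,Y,Z)\|_*\le C\|R\|,
\]
with $C$ independent of the control.
\end{itemize}

We use the following result of Pardoux and R\u a\c scanu \cite{PR}. For $\gamma\in\LL^2$ and $\xi\in L^2(\Omega;\OO)$, the reflected equation
\begin{equation}\label{fro}
dY=(k-\gamma)dt+ZdB,\qquad Y(T)=\xi,
\end{equation}
has a unique solution, and $\|k\|\le C(1+\|\gamma\|+\|\xi\|_2)$.

\begin{proposition}\label{wp}
If (A1) holds and $b,\sigma$ do not involve $(Y,Z)$, directly or through the law, then (A3) holds.
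\end{proposition}

\begin{proof}
The forward equation is a Lipschitz mean-field equation and is solved first. Any two reflected processes satisfy $(Y-Y')\cdot(k-k')\ge0$, so the reflection terms can be dropped in It\^o's formula for $e^{\beta t}|Y-Y'|^2$. As in the unreflected case, freezing the driver and solving \eqref{fro} is then a contraction for large $\beta$. The same computation and the Burkholder--Davis--Gundy inequality give the estimate.
\end{proof}

The norm on measures used in \cite{AC} is bounded by a multiple of $W_1$. Hence the Lipschitz and bounded-derivative hypotheses of that paper imply (A1)--(A3), with $\OO=\R$ and $V$ a single point.

For $\pi=(p,q,\lambda)$ we define the Hamiltonian and its terminal counterpart by
\begin{align*}
H_{t,v,\pi}(\theta,m)&=(f+p\cdot b+q\cdot\sigma+\lambda\cdot g)(t,\theta,m,v),\\
G_\lambda(x,m)&=(h+\lambda\cdot\psi)(x,m).
\end{align*}
Fix an admissible control $(\hat u,\hat v)$ and mark its state by hats. The adjoint equations are posed on a refinement. Their unknowns are square integrable adapted processes $p,\Lambda,\lambda$, two elements $q$ and $\zeta=(\zeta_x,\zeta_y,\zeta_z,\zeta_u)$ of $\bar\LL^2$, and a square integrable martingale $p^\perp$ orthogonal to $W$. With $\pi(t,a)=(p(t),q(t,a),\lambda(t))$, they read
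\begin{align}
dp(t)&=-\bar\zeta_x(t)dt+q(t)dW(t)+dp^\perp(t),&p(T)&\in\partial G_{\lambda(T)}[\hat X(T)],\label{p}\\
d\Lambda(t)&=\bar\zeta_y(t)dt+\zeta_z(t)dW(t),&\Lambda(0)&\in\partial\phi(\hat Y(0)),\label{L}
\end{align}
with $\Lambda(0)$ deterministic, and
\begin{equation}\label{inc}
\zeta(t,a)\in\partial H_{t,\hat v(t),\pi(t,a)}[\hat\Theta(t)]\qquad\text{for a.e. }(t,a).
\end{equation}
The optimality condition in $u$ is
\begin{equation}\label{vi}
E[\bar\zeta_u(t)|\mathcal G_t]\cdot(u-\hat u(t))\le0\quad\text{for all }u\in U,\qquad dt\otimes P\text{-a.e.}
\end{equation}
The link between $\lambda$ and $\Lambda$ is specified in each theorem. Without barriers it is $\lambda=\Lambda$.

We need one more lemma. Let $\Pi$ be the projection on $\OO$, and let $k_n(y)=n^2(y-\Pi y)$.

\begin{lemma}\label{pen}
Let $(Y,Z,k)$ solve \eqref{fro}.

(a) If $(Y',Z')\in\mathcal S^2\times\LL^2$ satisfies $dY'=(k_n(Y')-\gamma')dt+Z'dB$, then
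\[
\|Y'-Y\|_{\mathcal S^2}+\|Z'-Z\|+\tfrac1n\|k_n(Y')\|\le C\big(\|Y'(T)-\xi\|_2+\|\gamma'-\gamma\|+\tfrac1n\|k\|\big).
\]

(b) Let $(\gamma^N)$ be bounded in $\LL^2$, with $S^N=\int_0^\cdot(\gamma^N-\gamma)dt\to0$ in $\mathcal S^2$. Then the solutions of \eqref{fro} with data $(\gamma^N,\xi)$ satisfy $(Y^N,Z^N)\to(Y,Z)$ in $\mathcal S^2\times\LL^2$.
\end{lemma}

\begin{proof}
We have $Y'=\Pi Y'+n^{-2}k_n(Y')$, and $k_n(Y')$ is normal to $\OO$ at $\Pi Y'$. Hence
\[
2(Y'-Y)\cdot(k_n(Y')-k)\ge n^{-2}\big(|k_n(Y')|^2-|k|^2\big).
\]
It\^o's formula for $|Y'-Y|^2$ and the Gronwall and Burkholder--Davis--Gundy inequalities give (a).

The process $Y^N-Y+S^N$ has drift $k^N-k$ and terminal value $S^N(T)$. The same computation bounds the squared norms of this process and of $Z^N-Z$ by $C(\|S^N(T)\|_2^2+\|S^N\|\,\|k^N-k\|)$. Since $(k^N)$ is bounded, (b) follows.
\end{proof}

\subsection{Sufficient optimality conditions}

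\begin{theorem}\label{suf}
Assume (A1)--(A3), that $V$ is a single point and that all $l_i=-\infty$. Suppose that \eqref{p}--\eqref{vi} hold with $\lambda=\Lambda-\mu$, and that
\begin{itemize}
\item $\mu$ is adapted, c\`adl\`ag and nondecreasing, $\mu(0-)=0$, $\mu(T)\in L^2$, and $d\mu_i$ is carried by $\{t:\hat Y_i(t)=r_i\}$;
\item $\lambda_i\ge0$ and $\lambda_i\hat k_i=0$ a.e., whenever $r_i<\infty$;
\item $\phi$, $G_{\lambda(T)}$ and $H_{t,\hat v,\pi(t,a)}$ are concave, a.s.\ and for a.e.\ $(t,a)$.
\end{itemize}
Then $\hat u$ is optimal.
\end{theorem}

\begin{proof}
Let $\Delta$ denote the difference between a quantity computed for an admissible $u$ and for $\hat u$, with the adjoint processes fixed. It\^o's formula gives
\begin{align*}
E[p(T)\cdot\Delta X(T)]&=E\int_0^T(p\cdot\Delta b+\bar q\cdot\Delta\sigma-\bar\zeta_x\cdot\Delta X)dt,\\
E[\lambda(T)\cdot\Delta Y(T)]&=\Lambda(0)\cdot\Delta Y(0)-E\int_{[0,T]}\Delta Y\cdot d\mu\\
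&\quad+E\int_0^T\big(\bar\zeta_y\cdot\Delta Y+\bar\zeta_z\cdot\Delta Z-\lambda\cdot(\Delta g-\Delta k)\big)dt.
\end{align*}
By Lemma \ref{prop}(b),
\[
E\Delta h+\Delta\phi\le E[p(T)\cdot\Delta X(T)-\lambda(T)\cdot\Delta Y(T)]+\Lambda(0)\cdot\Delta Y(0).
\]
Adding $E\int_0^T\Delta f\,dt$, we obtain
\begin{align*}
\Delta J&\le E\int_0^T\!\!\int_{\mathbb A}(\Delta H-\zeta\cdot\Delta\Theta)da\,dt+E\int_0^T\bar\zeta_u\cdot\Delta u\,dt\\
&\quad-E\int_0^T\lambda\cdot\Delta k\,dt+E\int_{[0,T]}\Delta Y\cdot d\mu.
\end{align*}
The first term is nonpositive by Lemma \ref{prop}(b), and the second by \eqref{vi}. For the last two, $\lambda\cdot\Delta k=\lambda\cdot k\ge0$, and $\Delta Y_i\le0$ on the set carrying $d\mu_i$.
\end{proof}

\subsection{Necessary optimality conditions}

\begin{theorem}\label{nec}
Assume (A1)--(A3), and let $(\hat u,\hat v)$ be optimal. Then, on some refinement, there is a solution of \eqref{p}--\eqref{inc} with the following properties.
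\begin{itemize}
\item[(i)] For each $i$ we have $\lambda_i=A_i\star\Lambda_i$, where $A_i$ is a random measure such that $A_i[s,t]$ is $\bar\F_t$-measurable and, a.s.,
\[
A_i\{t:l_i<\hat Y_i(t)<r_i\}=0,\qquad A_i\{t\}=\infty\ \text{ for }t\in\operatorname{supp}(|\hat k_i|dt).
\]
In particular $\lambda_i\hat k_i=0$ a.e.
\item[(ii)] The variational inequality \eqref{vi} holds.
\item[(iii)] For every admissible $v$, $dt\otimes P$-a.e.,
\[
E\big[H_{t,v(t),\pi}[\hat\Theta(t)]-H_{t,\hat v(t),\pi}[\hat\Theta(t)]\,\big|\,\mathcal G_t\big]\le0 .
\]
Here $\pi=\pi(t,a)$, and the difference does not depend on $a$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\hat J=J(\hat u,\hat v)$. The constants $C$ do not depend on $n$.

\smallskip\noindent\emph{Step 1. Relaxation and penalization.}
Let $v_0=\hat v$, and let $(v_j)_{j\ge1}$ be dense, for convergence in $dt\otimes P$-measure, among the admissible $v$. Consider $\kappa=(\kappa_j)_{j\ge1}\in\ell^1$ with $\kappa_j\ge0$ and $|\kappa|=\sum_{j\ge1}\kappa_j\le1$, and put $\kappa_0=1-|\kappa|$. For $\Phi=b,g,f,H$ let
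\[
\Phi^\kappa=\sum_{j\ge0}\kappa_j\Phi(\cdot,v_j(t)).
\]
A point $w=(\alpha,\beta,\gamma,\xi,u)$ of the Hilbert space $(\LL^2)^3\times L^2(\Omega)\times\LL^2$ defines $\Theta=(X,Y,Z,u)$, in a continuous affine way, by
\[
dX=\alpha\,dt+\beta\,dB,\quad X(0)=x_0,\qquad dY=-\gamma\,dt+Z\,dB,\quad Y(T)=\xi.
\]
Let $J^\kappa(w)$ be the payoff computed along $\Theta$ with running reward $f^\kappa$, and let
\[
R_n(w,\kappa)=\big(b^\kappa[\Theta]-\alpha,\ \sigma[\Theta]-\beta,\ g^\kappa[\Theta]-k_n(Y)-\gamma,\ \psi[X(T)]-\xi\big).
\]
Let $\mathcal D_n$ be the closed set of pairs $(w,\kappa)$ for which $u$ is admissible and the three numbers $\|u-\hat u\|$, $\|R_n\|$ and $\|(X,Y,Z)-(\hat X,\hat Y,\hat Z)\|_*$ are at most $1$. We claim that on $\mathcal D_n$, with $\varrho=\|R_n\|+1/n$,
\begin{gather}
\|(X,Y,Z)-(\hat X,\hat Y,\hat Z)\|_*\le C(\varrho+\|u-\hat u\|+|\kappa|),\qquad\|k_n(Y)\|\le Cn\varrho,\label{e1}\\
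J^\kappa(w)\le\hat J+C\varrho.\label{e2}
\end{gather}

Let $(Y',Z',k')$ solve \eqref{fro} with the data $(g^\kappa[\Theta],\psi[X(T)])$, which are bounded on $\mathcal D_n$. Lemma \ref{pen}(a) shows that $(Y',Z')$ is within $C\varrho$ of $(Y,Z)$, and gives the bound on $k_n(Y)$. Hence $(X,Y',Z',k')$ solves \eqref{sys} for $(\hat u,\hat v)$ with an error of norm at most $C(\varrho+\|u-\hat u\|+|\kappa|)$. Now (A3) gives \eqref{e1}.

For \eqref{e2}, cut $[0,T]$ into $N$ equal intervals. Cut each of them into consecutive pieces in the proportions $\kappa_0,\kappa_1,\dots$, and let $v^N=v_j$ on the $j$-th pieces. This control is admissible. The indicator of the $j$-th pieces converges weakly to $\kappa_j$ as $N\to\infty$. By dominated convergence,
\[
S^N_\Phi=\int_0^\cdot\big(\Phi(\cdot,v^N)[\Theta]-\Phi^\kappa[\Theta]\big)dt
\]
tends to zero in $\mathcal S^2$ for $\Phi=b,g$, and $ES^N_f(T)\to0$.

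Put $X^N=X+S^N_b$, and let $(Y^N,Z^N,k^N)$ solve \eqref{fro} with data $(g(\cdot,v^N)[\Theta],\psi[X(T)])$. By Lemma \ref{pen}(b), $(X^N,Y^N,Z^N)\to(X,Y',Z')$. So these processes solve \eqref{sys} for $(u,v^N)$ with an error of norm at most $C\varrho+o(1)$. By (A3), the true state of $(u,v^N)$ is within $C\varrho+o(1)$ of $(X,Y,Z)$. By (A2), $J^\kappa(w)\le J(u,v^N)+C\varrho+o(1)$, and \eqref{e2} follows from optimality.

\smallskip\noindent\emph{Step 2. Ekeland's principle.}
The function
\[
\Psi_n(w,\kappa)=J^\kappa(w)-\tfrac n2\|R_n(w,\kappa)\|^2-\|u-\hat u\|^2-|\kappa|^2
\]
is continuous and bounded above on $\mathcal D_n$. Consider the point with $\kappa=0$, $u=\hat u$, $X=\hat X$, and with $(Y,Z)$ the solution of
\[
dY=(k_n(Y)-g^0[\hat\Theta])dt+ZdB,\qquad Y(T)=\hat Y(T).
\]
By Lemma \ref{pen}(a), its state is within $C/n$ of the optimal one, and $\|R_n\|\le C/n$. So for large $n$ it lies in $\mathcal D_n$, and there $\Psi_n\ge\hat J-C/n$.

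Let $\eps_n=n^{-5}$. Ekeland's principle \cite{Ek} gives $(w^n,\kappa^n)\in\mathcal D_n$ with $\Psi_n(w^n,\kappa^n)\ge\hat J-C/n$ and
\begin{equation}\label{ek}
\Psi_n(w,\kappa)\le\Psi_n(w^n,\kappa^n)+\eps_n(\|w-w^n\|+\|\kappa-\kappa^n\|_{\ell^1})\qquad\text{on }\mathcal D_n.
\end{equation}
At this point \eqref{e2} yields
\[
\tfrac n2\|R_n\|^2+\|u^n-\hat u\|^2+|\kappa^n|^2\le C\|R_n\|+C/n.
\]
With \eqref{e1}, we conclude that
\begin{equation}\label{conv}
\begin{gathered}
n\|R_n(w^n,\kappa^n)\|+\|k_n(Y^n)\|\le C,\\
u^n\to\hat u,\qquad\kappa^n\to0,\qquad(X^n,Y^n,Z^n)\to(\hat X,\hat Y,\hat Z).
\end{gathered}
\end{equation}
In particular, the bounds by $1$ in the definition of $\mathcal D_n$ are inactive for large $n$, and the multipliers
\[
(\check p^n,\check q^n,\check\lambda^n,\check\lambda^n_T)=-nR_n(w^n,\kappa^n)
\]
are bounded. Write $\check\pi^n=(\check p^n,\check q^n,\check\lambda^n)$. Increasing $\kappa_j$ in \eqref{ek} gives, for each $j$,
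\begin{equation}\label{wn}
E\int_0^T\big(H_{t,v_j,\check\pi^n}-H_{t,\hat v,\check\pi^n}\big)[\Theta^n(t)]dt\le\eps_n+2|\kappa^n|.
\end{equation}

\smallskip\noindent\emph{Step 3. Approximate adjoint processes.}
Let $\mathcal H^n(\Theta)=E\int_0^TH^{\kappa^n}_{t,\check\pi^n(t)}[\Theta(t)]dt$. For fixed $n$ the map $R_n(\cdot,\kappa^n)$ is Lipschitz. Expanding the square in \eqref{ek}, we see that $w^n$ is a local maximum, over the convex set where $u$ is admissible, of
\begin{align*}
&\mathcal H^n(\Theta)+E\,G_{\check\lambda^n_T}[X(T)]+\phi(Y(0))-E\int_0^T\check\lambda^n\cdot k_n(Y)dt\\
&-E\int_0^T(\check p^n\cdot\alpha+\check q^n\cdot\beta+\check\lambda^n\cdot\gamma)dt-E[\check\lambda^n_T\cdot\xi]-\|u-\hat u\|^2-2\eps_n\|w-w^n\|.
\end{align*}
We use three rules of Clarke's calculus \cite[Sections 2.3 and 2.4]{Cl}. At a local maximum over a convex set, some generalized gradient is normal to the set. A generalized gradient of a sum is a sum of generalized gradients. A generalized gradient of a composition with a continuous affine map is the pull-back of a generalized gradient.

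They provide generalized gradients $\zeta^n\in\LL^2$, $\eta^n\in L^2(\Omega)$, $\lambda^n_0$ and $-a^n\check\lambda^n\in\LL^2$ of the first four terms, with respect to $\Theta$, $X(T)$, $Y(0)$ and $Y$. The first three are bounded by the local Lipschitz constants, hence uniformly in $n$.

Any sequence converging to $\Theta^n$ in $\LL^2$ has a dominated subsequence which converges a.e., and in $L^2(\Omega)$ for a.e.\ $t$. Fatou's lemma therefore gives
\begin{equation}\label{fat}
E\int_0^T\zeta^n\cdot\vt\,dt\le E\int_0^T\big(H^{\kappa^n}_{t,\check\pi^n(t)}\big)^\circ[\Theta^n(t);\vt(t)]dt,\qquad\vt\in\LL^2.
\end{equation}
In the same way, $\eta^n\in\partial G_{\check\lambda^n_T}[X^n(T)]$. The same argument justifies the form of the fourth gradient: $a^n$ is a progressive diagonal matrix with entries $a_i^n\in[0,n^2]$, and
\begin{equation}\label{an}
a^n_i=0\ \text{ if }l_i<Y_i^n<r_i,\qquad a^n_i=n^2\ \text{ if }Y^n_i\notin[l_i,r_i].
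\end{equation}

Define $\pi^n=(p^n,q^n,\lambda^n)$ by
\begin{align*}
dp^n&=-\zeta^n_xdt+q^ndB,&p^n(T)&=\eta^n,\\
d\lambda^n&=(\zeta^n_y-a^n\check\lambda^n)dt+\zeta^n_zdB,&\lambda^n(0)&=\lambda^n_0.
\end{align*}
Let $\Delta w=w-w^n$, with $u$ admissible. By It\^o's formula for $p^n\cdot\Delta X$ and $\lambda^n\cdot\Delta Y$, the normality condition becomes
\begin{multline*}
E\int_0^T\big\{(\pi^n-\check\pi^n)\cdot(\Delta\alpha,\Delta\beta,\Delta\gamma)+(\zeta^n_u-2(u^n-\hat u))\cdot\Delta u\big\}dt\\
+E[(\lambda^n(T)-\check\lambda^n_T)\cdot\Delta\xi]\le2\eps_n\|\Delta w\|.
\end{multline*}
Since $\Delta\alpha,\Delta\beta,\Delta\gamma,\Delta\xi$ are free, we obtain, for every admissible $u$,
\begin{equation}\label{close}
\begin{gathered}
\|\pi^n-\check\pi^n\|+\|\lambda^n(T)-\check\lambda^n_T\|_2\le4\eps_n,\\
\limsup_nE\int_0^T\zeta^n_u\cdot(u-\hat u)dt\le0 .
\end{gathered}
\end{equation}
Put $A^n_i(dt)=a^n_i(t)dt$ and
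\[
\Lambda^n=\lambda^n_0+\int_0^\cdot\zeta^n_ydt+\int_0^\cdot\zeta^n_zdB+\int_0^\cdot a^n(\lambda^n-\check\lambda^n)dt.
\]
The last term is $O(n^{-3})$ in $\mathcal S^2$, and $\lambda^n_i=A^n_i\star\Lambda^n_i$. The processes $p^n$ and $\Lambda^n$ are bounded in $\mathcal S^2$. By \eqref{two}, so is $\lambda^n$.

\smallskip\noindent\emph{Step 4. The adjoint equations.}
Bound the difference quotients of $\mathcal H^n$ in the $Z$-directions by (A1) and (A2). Since $\sigma$ does not contribute, and since $|\cdot|_{2,1}$ involves only $E|Z|$, this gives
\[
|\zeta^n_z|\le C(\varsigma^n+E\varsigma^n),\qquad\varsigma^n(t)=1+|\check p^n(t)|+|\check\lambda^n(t)|+|\Theta^n(t)|+\|\Theta^n(t)\|_2 .
\]
By \eqref{conv} and \eqref{close}, $|\zeta^n_z|$ is at most the sum of a random variable independent of $t$ and bounded in $L^2$, and of a process which converges in $\LL^2$. Hence $\zeta^n_z$ satisfies \eqref{nc}.

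By Lemma \ref{comp}(a),(b), applied to arbitrary subsequences, $(\Lambda^n)$ is tight in $C([0,T])$. By Lemma \ref{kill}, the functions obtained by killing a compact set of continuous functions with finite atomless measures form a relatively compact subset of $L^1(0,T)$. So $(\lambda^n)$ is tight in $L^1(0,T)$.

Pass to a subsequence along which $p^n(0)$ and $\lambda^n_0$ converge and, for a.e.\ $t$, $\Theta^n(t)\to\hat\Theta(t)$ in $L^2(\Omega)$ and
\[
\epsilon_n(t):=E\big[|\pi^n(t)-\check\pi^n(t)|+|\kappa^n|(1+|\check\pi^n(t)|+\|\Theta^n(t)\|_2)\big]\to0.
\]
Apply Lemma \ref{comp} to $e^n=(\pi^n,\zeta^n)$. As the variables $\xi^n_j$ we take
\begin{itemize}
\item the values $A^n_i(I)\in[0,\infty]$ for $I\in\mathcal I$, dated at the right endpoint of $I$;
\item the vectors $\eta^n$ and $\lambda^n(T)$, and the elements $\lambda^n(\cdot)$ and $\eta^n+\int_\cdot^T\zeta^n_xds$ of $L^1(0,T)$, all dated at $T$.
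\end{itemize}
Denote by $(p,q,\lambda,\zeta)$ the limit of $e^n$, and by $\eta$ that of $\eta^n$.

By (a) and (b), $\Lambda^n\Rightarrow\Lambda$, where $\Lambda$ satisfies \eqref{L}, because $\partial\phi$ has a closed graph. Skorokhod's representation and Lemma \ref{kill} give random measures $A_i$ such that the limits of $\lambda^n_i(\cdot)$ and $\lambda^n_i(T)$ are $A_i\star\Lambda_i$ and its value at $T$. By \eqref{Alim} and the right continuity of the filtration, $A_i[s,t]$ is $\bar\F_t$-measurable. Thus $A_i\star\Lambda_i$ is adapted, and (c) gives $\lambda_i(t,a)=(A_i\star\Lambda_i)(t)$ a.e. We use this version of $\lambda$.

Again by (c), $p(t,a)=E[\eta+\int_t^T\bar\zeta_xds|\bar\F_t]$. By (a), there is a martingale $p^\perp$ orthogonal to $W$ with
\[
\eta+\int_0^T\bar\zeta_xdt=\lim_np^n(0)+\int_0^Tq\,dW+p^\perp(T).
\]
So the c\`adl\`ag version of $p$ satisfies the equation in \eqref{p}, with $p(T)=\eta$.

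\smallskip\noindent\emph{Step 5. The inclusions.}
Let $\chi$ run over a rich family of vector-valued functions, and put $\vt^n(t)=\chi(B(\cdot\wedge t),e^n(t))$. In \eqref{fat} take $\vt^n$ multiplied by the indicator of a Borel set of times. For a.e.\ $t$, and for all $n$ and $\chi$, we get
\begin{equation}\label{pt}
E[\zeta^n(t)\cdot\vt^n(t)]\le E\,H^\circ_{t,\hat v(t),\pi^n(t)}[\Theta^n(t);\vt^n(t)]+C\|\chi\|_\infty\epsilon_n(t).
\end{equation}
Fix $(t,a)$ outside a null set and put $\vt=\chi(B(\cdot\wedge t),e(t,a))$. By Lemma \ref{comp}(d), there is a subsequence along which $\law(B,e^n(t))\to\law(B,e(t,a))$ in $W_1$. In particular $e^n(t)$ is uniformly integrable along it. Since $\hat\Theta(t)$ is a Borel function of $B$ and $\Theta^n(t)\to\hat\Theta(t)$ in $L^2$, (S) gives
\[
(B,\Theta^n(t),e^n(t),\vt^n(t))\Rightarrow(B,\hat\Theta(t),e(t,a),\vt).
\]
Since $\vt^n$ is bounded, also $\law(\Theta^n(t),\vt^n(t))\to\law(\hat\Theta(t),\vt)$ in $W_2$.

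The function $H^\circ$ is jointly upper semicontinuous in $(\pi,\theta,\vt,\gamma)$, because its difference quotients are locally uniformly Lipschitz in $\pi$. In \eqref{pt} it is bounded by
\[
C\|\chi\|_\infty\big(1+|\pi^n(t)|+|\Theta^n(t)|+\|\Theta^n(t)\|_2\big),
\]
which is uniformly integrable. By (S),
\[
E[\zeta(t,a)\cdot\vt]\le E\,H^\circ_{t,\hat v(t),\pi(t,a)}[\hat\Theta(t);\vt].
\]
Richness and Lemma \ref{prop}(a) extend this to all $\vt\in L^2$, which is \eqref{inc}.

The terminal inclusion follows by the same argument. Indeed $\eta^n\in\partial G_{\check\lambda^n_T}[X^n(T)]$, and $(B,\check\lambda^n_T,\eta^n)\Rightarrow(B,\lambda(T),\eta)$ with bounded second moments.

\smallskip\noindent\emph{Step 6. Proof of (i)--(iii).}
Let $I\in\mathcal I$. On the event where $l_i<\hat Y_i<r_i$ throughout $I$, we have $A^n_i(I)\to0$ in probability, by \eqref{conv} and \eqref{an}.

The equations for $Y^n$ and $\hat Y$, together with \eqref{conv}, show that $\int_Ik_n(Y^n)dt\to\int_I\hat k\,dt$ in $L^2$. By \eqref{an} and the Cauchy--Schwarz inequality,
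\[
\Big|\int_Ik_n(Y^n)_i\,dt\Big|^2\le n^{-2}A^n_i(I)\int_0^T|k_n(Y^n)|^2dt.
\]
The last integral is bounded in $L^1$. Hence $A^n_i(I)\to\infty$ in probability on the event $\{\int_I\hat k_idt\ne0\}$.

Both events are determined by $B$. By (S), the limit of $A^n_i(I)$ on the refinement is $0$ on the first event and $\infty$ on the second. Every neighbourhood of a point of $\operatorname{supp}(|\hat k_i|dt)$ contains some $I\in\mathcal I$ with $\int_I\hat k_idt\ne0$. So \eqref{Alim} gives (i).

By Lemma \ref{comp}(a) and \eqref{close}, $E\int_0^T\bar\zeta_u\cdot(u-\hat u)dt\le0$ for every admissible $u$. Take $u$ equal to a point of a countable dense subset of $U$ on a $\mathbb G$-progressive set, and equal to $\hat u$ elsewhere. This gives (ii).

In \eqref{wn}, the differences of $b$ and of $g$ converge in $\LL^2$, those of $f$ converge in $L^1$, and $\sigma$ cancels. By \eqref{close} and Lemma \ref{comp}(a),
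\[
E\int_0^T\big(H_{t,v,\pi}-H_{t,\hat v,\pi}\big)[\hat\Theta(t)]dt\le0
\]
for $v=v_j$. Dominated convergence extends this to every admissible $v$. Replacing $v$ by $\hat v$ outside a $\mathbb G$-progressive set gives (iii).
\end{proof}

\begin{remark}
Suppose that the data are $C^1$. By Example \ref{ex}(2), $\zeta$ is then affine in $\pi$, and $\zeta_z$ does not depend on $a$. So $q$ may be replaced by $\bar q$ and $W$ by $B$, with $p^\perp$ orthogonal to $B$. If in addition there are no barriers, then $\lambda=\Lambda$, and \eqref{proj} projects the adjoint processes onto $\mathbb F$. We obtain the usual adjoint equations. For an unconstrained $u$ whose law does not enter the data, \eqref{vi} becomes $E[\partial_uH|\mathcal G_t]=0$, which is the necessary condition of \cite{AC}.

The adjoint equations so obtained contain the terms $\tilde E[\partial_m\tilde H]$, as in \cite{CD}, whereas \cite{AC} uses separate operator-valued adjoints. These terms cannot be left out. For $dX=u\,dt$, $x_0=0$, $h=\int e^{-(x-1)^2/4}m(dx)$ and $f=g=\phi=0$, omitting them gives $p=0$ and $\partial_uH=0$ for every control, although $u=0$ is not stationary. Our notion of concavity is also that of \cite{CD}, not concavity in the linear structure of measures.
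\end{remark}

\begin{example}
Where $\hat Y$ touches the barrier without being pushed, the optimal state does not determine $A$. Let $\mathbb G$ be trivial, $U=\R$, $\OO=(-\infty,0]$, $g=u$, $\phi(y)=y$ and $b=\sigma=h=\psi=0$. Let $f=-s(t)u$, where $s:[0,T]\to[0,1]$ is nonincreasing. Then $Y(0)=\min_\tau\int_0^\tau u\,dt$, while $\int_0^Tsu\,dt$ is an average of the numbers $\int_0^\tau u\,dt$. So $\hat u=0$ is optimal for every such $s$. Here $\Lambda=1$, and \eqref{vi} forces $Ee^{-A[0,t]}=s(t)$ for a.e.\ $t$.
\end{example}

\section{Mean-field risk measure with a barrier}

\noindent Let $Y$ be scalar and $\OO=(-\infty,c]$, with $c\le\infty$. We regard $-Y(t)$ as the risk at time $t$ of the position $\psi[X(T)]$. The barrier prevents this risk from being assessed below $-c$. We minimize $-Y(0)$, so $f=h=0$ and $\phi(y)=y$. We take $V$ to be a single point, and we assume (A1) and the following.
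\begin{itemize}
\item[(A4)] The functions $b,\sigma$ depend only on $(\omega,t,x,u)$ and are $C^1$ in $(x,u)$. The driver $g$ does not depend on the $Z$-component of the law, and $g(t,\theta,\law(X,Y,Z,u))$ is nondecreasing in the random variable $Y$.
\end{itemize}
By Proposition \ref{wp}, (A3) holds. In this setting no enlargement of the space is needed.

\begin{theorem}\label{risk}
Assume (A1) and (A4). If $\hat u$ is optimal, there are $\mathbb F$-adapted processes $p\in\mathcal S^2$, $q,\zeta\in\LL^2$, $\lambda\ge0$ and $\mu$ such that
\begin{align*}
dp&=-\zeta_xdt+q\,dB,&p(T)&\in\partial G_{\lambda(T)}[\hat X(T)],\\
d\lambda&=\zeta_ydt+\zeta_zdB-d\mu,&\lambda(0-)&=1.
\end{align*}
Moreover \eqref{inc} and \eqref{vi} hold, $\lambda\hat k=0$ a.e., and $\mu$ is as in Theorem \ref{suf}. If $b,\sigma$ are affine in $(x,u)$ and $g,\psi$ are concave, these conditions are also sufficient for optimality.
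\end{theorem}

\begin{proof}
Return to Step 3 above, and let $\nu=(\lambda^n)^-$. Bound the difference quotients of $\mathcal H^n$ in the $Z$-directions and in the $Y$-direction $-\nu\mathbf 1_{[0,t]}$. By (A4), this gives $|\zeta^n_z|\le C|\check\lambda^n|$ and
\[
-E\int_0^t\nu\zeta^n_yds\le CE\int_0^t\big(|\check\lambda^n|\nu+(\check\lambda^n)^-\|\nu(s)\|_2\big)ds.
\]
Also $a^n\nu\check\lambda^n\le n^2\nu|\check\lambda^n-\lambda^n|$, and $\nu(0)=0$. It\^o's formula for $\nu^2$ and \eqref{close} give
\[
E\nu(t)^2\le C\int_0^tE\nu(s)^2ds+Cn^4\eps_n^2 .
\]
Hence $E\nu(t)^2\le Cn^{-6}$, and $E\int_0^Ta^n\nu\,dt\le C/n$. So $\Lambda^n-\lambda^n=\int_0^\cdot a^n\lambda^ndt$ is nondecreasing, up to an error which tends to zero uniformly in probability.

In the limit, $\lambda\ge0$ a.e.\ and at $T$. Moreover $\Lambda-\lambda$ coincides, a.e.\ and at $T$, with an adapted c\`adl\`ag nondecreasing process $\mu\ge0$. By Theorem \ref{nec}(i), $d\mu$ is carried by $\{\hat Y=c\}$.

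For $\lambda\ge0$ we have $G_\lambda^\circ=\lambda\psi^\circ$, and $H^\circ$ is the sum of $\lambda g^\circ$ and of a term linear in $(p,q)$. Test \eqref{inc} with $\F_t$-measurable directions, integrate over $a$ and condition on $\F_t$. Do the same for the terminal inclusion. By Lemma \ref{prop}(a), both inclusions hold for the projections of $p,\bar q,\lambda,\bar\zeta$ onto $\mathbb F$. By \eqref{proj}, these projections satisfy the stated equations, with $\mu(t)$ replaced by $E[\mu(t)|\F_t]=E[\mu(t)|\F_T]$. This process is still nondecreasing and carried by $\{\hat Y=c\}$. The relations $\lambda\hat k=0$ and \eqref{vi} are preserved by the projection.

Sufficiency follows from Theorem \ref{suf}, applied to processes which do not depend on $a$.
\end{proof}

\subsection{Optimal portfolio with a kinked driver}

An investor holds the amount $u(t)\in\R$ in a risky asset and the rest in cash, so that
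\[
dX(t)=u(t)\big[b_0(t)dt+\sigma_0(t)dB(t)\big],\qquad X(0)=x_0<c.
\]
Here $d=1$, and $b_0,\sigma_0,1/\sigma_0$ are bounded and deterministic. We take $\psi(x)=x\wedge c$ and
\[
g=r_0\big(E[Y(t)]-Y(t)\big)-c_0|Z(t)|,\qquad r_0>0,\quad c_0\ge0.
\]
The last term is the ambiguity driver of Chen and Epstein \cite{CE}. We ask when it is optimal to stay out of the market.

For $\hat u=0$ we have $\hat X=\hat Y=x_0$ and $\hat Z=0$, so $\mu=0$. The inclusions in Theorem \ref{risk} read
\[
\zeta_x=0,\quad\zeta_y=r_0(E\lambda-\lambda),\quad|\zeta_z|\le c_0\lambda,\quad\zeta_u=b_0p+\sigma_0q,\quad p(T)=\lambda(T).
\]
Thus $E\lambda(t)=1$, and
\begin{equation}\label{pq}
p(t)=1+e^{-r_0(T-t)}(\lambda(t)-1),\qquad q(t)=e^{-r_0(T-t)}\zeta_z(t).
\end{equation}

If $\mathbb G$ is trivial, \eqref{vi} becomes $b_0+\sigma_0e^{-r_0(T-t)}E\zeta_z=0$. Here $|E\zeta_z|\le c_0$. Conversely, any measurable function $\theta$ with $|\theta|\le c_0$ is obtained as $E\zeta_z$ by choosing $\zeta_z=\theta\lambda$, and the resulting linear equation for $\lambda$ has a positive solution.

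If $\mathbb G=\mathbb F$, \eqref{vi} gives $dp=-(b_0/\sigma_0)p\,dB$ with $p(0)=1$. Unless $b_0=0$ a.e., $p(t)$ is then a nondegenerate lognormal variable for some $t<T$. This contradicts the bound $p(t)\ge1-e^{-r_0(T-t)}>0$, which follows from \eqref{pq}. If $b_0=0$ a.e., the choice $\lambda=p=1$ satisfies all the conditions.

Since Theorem \ref{risk} is here both necessary and sufficient, we have proved the following.

\begin{theorem}
In this market, $\hat u=0$ minimizes the risk among deterministic portfolios if and only if
\[
|b_0(t)|\le c_0|\sigma_0(t)|e^{-r_0(T-t)}\qquad\text{for a.e. }t.
\]
It minimizes the risk among $\mathbb F$-progressive portfolios if and only if $b_0=0$ a.e.
\end{theorem}

\begin{thebibliography}{HWW18}

\bibitem[AC19]{AC} N. Agram and S. E. Choutri, \emph{Mean-field FBSDE and optimal control}, arXiv:1905.04793 (2019).

\bibitem[AD11]{AD} D. Andersson and B. Djehiche, \emph{A maximum principle for SDEs of mean-field type}, Appl. Math. Optim. \textbf{63} (2011), 341--356.

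\bibitem[BDM07]{BDM} K. Bahlali, B. Djehiche and B. Mezerdi, \emph{On the stochastic maximum principle in optimal control of degenerate diffusions with Lipschitz coefficients}, Appl. Math. Optim. \textbf{56} (2007), 364--378.

\bibitem[Bal84]{Bal} E. J. Balder, \emph{A general approach to lower semicontinuity and lower closure in optimal control theory}, SIAM J. Control Optim. \textbf{22} (1984), 570--598.

\bibitem[Bar84]{Ba} V. Barbu, \emph{Optimal control of variational inequalities}, Pitman, 1984.

\bibitem[BC77]{BC} J. R. Baxter and R. V. Chacon, \emph{Compactness of stopping times}, Z. Wahrsch. Verw. Gebiete \textbf{40} (1977), 169--181.

\bibitem[BDL11]{BDL} R. Buckdahn, B. Djehiche and J. Li, \emph{A general stochastic maximum principle for SDEs of mean-field type}, Appl. Math. Optim. \textbf{64} (2011), 197--216.

\bibitem[CD15]{CD} R. Carmona and F. Delarue, \emph{Forward--backward stochastic differential equations and controlled McKean--Vlasov dynamics}, Ann. Probab. \textbf{43} (2015), 2647--2700.

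\bibitem[CNW23]{CNW} Y. Chen, T. Nie and S. Wang, \emph{Fully-coupled mean-field FBSDE and maximum principle for related optimal control problem}, Systems Control Lett. (2023).

\bibitem[CE02]{CE} Z. Chen and L. Epstein, \emph{Ambiguity, risk, and asset returns in continuous time}, Econometrica \textbf{70} (2002), 1403--1443.

\bibitem[Cla83]{Cl} F. H. Clarke, \emph{Optimization and nonsmooth analysis}, Wiley, 1983.

\bibitem[DM87]{DM} G. Dal Maso and U. Mosco, \emph{Wiener's criterion and $\Gamma$-convergence}, Appl. Math. Optim. \textbf{15} (1987), 15--63.

\bibitem[Eke74]{Ek} I. Ekeland, \emph{On the variational principle}, J. Math. Anal. Appl. \textbf{47} (1974), 324--353.

\bibitem[EM90]{EM} N. El Karoui and S. M\'el\'eard, \emph{Martingale measures and stochastic calculus}, Probab. Theory Related Fields \textbf{84} (1990), 83--101.

\bibitem[HM20]{HM} T. Hao and Q. Meng, \emph{A global maximum principle for optimal control of general mean-field forward-backward stochastic systems with jumps}, ESAIM Control Optim. Calc. Var. \textbf{26} (2020), no.~87.

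\bibitem[Hu17]{Hu} M. Hu, \emph{Stochastic global maximum principle for optimization with recursive utilities}, Probab. Uncertain. Quant. Risk \textbf{2} (2017), no.~1.

\bibitem[HWW18]{HWW} J. Huang, H. Wang and Z. Wu, \emph{A sufficient stochastic maximum principle for a kind of recursive optimal control problem with obstacle constraint}, Systems Control Lett. (2018).

\bibitem[Hua26]{Hua} Z. Huang, \emph{Optimal control of mean-field FBSDEs and classical solutions of the related generalized HJB equations}, arXiv:2610.18015 (2026).

\bibitem[JM81]{JM} J. Jacod and J. M\'emin, \emph{Sur un type de convergence interm\'ediaire entre la convergence en loi et la convergence en probabilit\'e}, S\'eminaire de Probabilit\'es XV, Springer, 1981, 529--546.

\bibitem[Kal02]{Ka} O. Kallenberg, \emph{Foundations of modern probability}, 2nd ed., Springer, 2002.

\bibitem[MT21]{MT} O. Menoukeu-Pamen and L. Tangpi, \emph{Maximum principle for stochastic control of SDEs with measurable drifts}, arXiv:2101.06205 (2021).

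\bibitem[Mez88]{Me} B. Mezerdi, \emph{Necessary conditions for optimality for a diffusion with a non-smooth drift}, Stochastics \textbf{24} (1988), 305--326.

\bibitem[PR98]{PR} E. Pardoux and A. R\u a\c scanu, \emph{Backward stochastic differential equations with subdifferential operator and related variational inequalities}, Stochastic Process. Appl. \textbf{76} (1998), 191--215.

\bibitem[SZ26]{SZ} A. S{\o}jmark and Z. Zhang, \emph{The mean-field control problem for heterogeneous forward-backward systems}, arXiv:2602.17879 (2026).

\bibitem[UT26]{UT} F. Urrea and E. Treum\'un, \emph{Pontryagin maximum principle for non-smooth state-constrained control problems over Wasserstein spaces}, arXiv:2609.17197 (2026).

\end{thebibliography}
\end{document}
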